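\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\heading}[1]{\section*{\centering\normalfont\scshape #1}}
\title{A sharp lower bound for matrix products\\ with decaying step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case mean-square deviation in operator norm of
\begin{equation}\label{eq:Zn}
Z_n=(I_d-\alpha_nX_n)\cdots(I_d-\alpha_1X_1),\qquad d\ge2 .
\end{equation}
Here the $X_k$ are independent, have a common mean and satisfy $0\preceq X_k\preceq I_d$. The step sizes satisfy $\frac12\ge\alpha_1\ge\dots\ge\alpha_n>0$ and have sum $T\ge1$. For $d\le T$ and $t_k=\alpha_1+\dots+\alpha_k$, the answer is
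\begin{equation}\label{eq:main}
\sup\bE\|Z_n-\bE Z_n\|^2\asymp\min\Big\{1,\ \frac dT\sum_{t_k\le T/d}\alpha_k^2+\max_{t_k>T/d}\frac{\alpha_k\log(ed)}{\log(eT/t_k)}\Big\},
\end{equation}
where the supremum is over all such laws, which may depend on $n$. The dependence on $d$ is logarithmic for constant steps. For $\alpha_k=\alpha k^{-\gamma}$ with $0<\gamma\le1$ it is polynomial, even for $X_k$ of rank at most one.
\end{abstract}

\heading{1. Motivation}

On a consistent least squares problem, $Z_n$ maps the initial error of stochastic gradient descent to its error after $n$ steps, and $\bE Z_n$ does the same for gradient descent. For a small constant step $\alpha$, Baghal \cite{Baghal} proved a bound that does not grow with $n$:
\begin{equation}\label{eq:baghal}
\bP(\|Z_n-\bE Z_n\|\ge t)\le2d^2\exp\Big(\frac{-t^2}{\alpha\sigma^2}\Big),\qquad\sigma^2=\frac{4d}3\sum_{i=1}^dc_i^2\lambda_i .
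\end{equation}
Here $(\lambda_i,u_i)$ are the eigenpairs of $\Sigma=\bE X_k$, and $c_i\ge0$ is the least number with $\|(X_k-\Sigma)u_i\|\le c_i\lambda_i$ almost surely for all $k$. Baghal points out two advantages of the inequality of Huang, Niles-Weed, Tropp and Ward \cite{HNTW} over \eqref{eq:baghal}: it depends more mildly on $d$, and it allows decaying step sizes. We ask how far \eqref{eq:baghal} can be improved in both directions at once.

\heading{2. Contribution}

We work under the assumptions in the abstract. A bound $\|X_k\|\le r$ reduces to this case by rescaling. Put $\bar\alpha=T^{-1}\sum_k\alpha_k^2$.

Each improvement is possible on its own. For constant steps, $\sigma^2$ can be replaced by a universal constant (Theorem~\ref{thm:upper}). For decaying steps, \eqref{eq:baghal} holds with $\bar\alpha$ in place of $\alpha$ (see \eqref{eq:pinelis}). This suggests a mean-square deviation of order at most $\bar\alpha\log d$ in general. We show that this is false, and we find the correct order for every nonincreasing schedule and every $d\ge2$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). There are three consequences.
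\begin{itemize}
\item For $\alpha_k=\alpha k^{-\gamma}$ and $d\le T$, the worst case is of order $\bar\alpha\,d^{\gamma/(1-\gamma)}$ if $0<\gamma<\frac12$ and of order $\bar\alpha\,d$ if $\frac12<\gamma\le1$, with constants depending on $\alpha,\gamma$. In the first range, diagonal matrices give only $O(\bar\alpha\log d)$ for large $n$. The polynomial loss there is therefore caused by noncommutativity.
\item We find, up to a constant, the best function of the schedule alone that can replace $\alpha\sigma^2$ in \eqref{eq:baghal}. It is at least of order $\alpha_1^2/\log(eT)$, however small the later steps are.
\item The explicit factor $d$ in $\sigma^2$ can be removed. For square-summable schedules and $d\le T$, the remaining sum over $i$ is attained in operator norm by rank-one matrices.
\end{itemize}
The mechanism is as follows. The large early steps move noise from a quickly contracting direction into directions with eigenvalue about $1/T$, where it survives until step $n$. Our examples thus depend on $T$, and they limit bounds that are uniform over $\Sigma$.

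\heading{3. Related Work}

The bounds in \cite{HW,KMS} concern products with steps $1/n$. For \eqref{eq:Zn}, the results of \cite[Remark 5.3, Theorem 7.1]{HNTW} give mean-square deviation $O(\log d\cdot\sum_k\alpha_k^2)$ uniformly in $\Sigma$. This bound never decreases with $n$. Ge et al.\ \cite{Ge} prove lower bounds for polynomially decaying steps, but for a different quantity, the risk under additive noise. We know of no earlier determination of the worst case in \eqref{eq:main}.

Several of our tools come from earlier work. The Doob martingale of the product is used in \cite{Baghal,KMS}, and telescoping sums of positive contractions appear, for example, in \cite{DD}. Lemma~\ref{lem:step} follows the trace exponential method of \cite{Tropp}. It uses an unbalanced estimate of the logarithmic mean, which \cite{PMT} bounds by the arithmetic mean, and the gain resembles that in the Kearns--Saul inequality \cite{KS}. Kronecker sums serve as examples in matrix concentration in \cite{BBvH}. Our positivity argument is the one behind Griffiths' first inequality, and the parameter $\Delta_0$ for $d>T$ has the form of Montgomery-Smith's estimate for Rademacher sums \cite{MS}.

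\heading{4. Lower bound}

This section gives two examples and combines them. The first has rank at most one. The second places copies of a similar example in the factors of a tensor product, so that their deviations add.

Throughout, $d\ge2$ and $\frac12\ge\alpha_1\ge\dots\ge\alpha_n>0$, with $T=t_n\ge1$. We call $X_1,\dots,X_n$ \emph{admissible} if they are independent real symmetric $d\times d$ matrices with $0\preceq X_k\preceq I$ and a common mean $\Sigma$. The letters $c,C$ denote positive universal constants, and an empty maximum is zero. For $0<\tau\le T$ put
\[
V(\tau)=\sum_{t_k\le\tau}\alpha_k^2,\qquad L(\tau)=\log\frac{eT}\tau,\qquad p(\tau)=\frac{\log(ed)}{L(\tau)} .
\]
With $\tau_0=\max\{1,T/d\}$ and $m_0=\lfloor p(1)\rfloor$, our variance parameter is
\[
\Delta=\Delta_0+\max_{t_k>\tau_0}\alpha_k\,p(t_k),
\]
where
\[
\Delta_0=\begin{cases}\dfrac dT\,V(T/d)&\text{if }d\le T,\\[2ex]
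\displaystyle\Big(\sum_{k\le m_0,\ t_k\le1}\alpha_k\Big)^2+m_0\sum_{k>m_0,\ t_k\le1}\alpha_k^2&\text{if }d>T.\end{cases}
\]

\begin{theorem}\label{thm:lower}
For every such $d$ and schedule, there are i.i.d.\ orthogonal projections $X_k$ on $\mathbb R^d$ with
\[
\bE\|Z_n-\bE Z_n\|^2\ge c\min\{1,\Delta\}.
\]
\end{theorem}

\begin{lemma}\label{lem:rank}
Let $1\le\tau\le T$ and $0<b\le1$ satisfy $b^2/\tau\le d/T$. Independently, let $\delta_k$ be Bernoulli with mean $1/\tau$ and let $y_k$ be uniform on $\{\pm(d-1)^{-1/2}\}^{d-1}$. Put $w_k=(1,by_k)$ and $X_k=\frac12\delta_kw_kw_k^\top$. Then
\[
\bE\|(Z_n-\bE Z_n)e_1\|^2\ge c\,b^2\,V(\tau)/\tau .
\]
\end{lemma}

\begin{proof}
We have $\Sigma=\diag(\lambda,\mu,\dots,\mu)$ with $\lambda=\frac1{2\tau}$ and $\mu=\frac{b^2}{2\tau(d-1)}\le\frac1T$. Let $\xi$ consist of the last $d-1$ coordinates of $Z_ne_1$. Then $\bE\xi=0$ and
\[
\bE[\xi\mid X_k]=-\tfrac12\alpha_k\delta_kb\,y_k\prod_{l<k}(1-\alpha_l\lambda)\prod_{l>k}(1-\alpha_l\mu).
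\]
Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, the two products together are at least $e^{-3}$ when $t_k\le\tau$. These conditional expectations are projections of $\xi$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $\bE\|\xi\|^2\ge\frac14e^{-6}b^2V(\tau)/\tau$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $1\le\tau\le T$ and $J=\{k:t_k\le\tau\}$. Let $m\ge1$ be an integer with $d\ge(eT/\tau)^{8m}$. There are i.i.d.\ orthogonal projections $X_k$ on $\mathbb R^d$ such that, for all $\beta\in[0,1]^J$ with $\sum_k\beta_k^2\le m\tau$,
\[
\bE\|Z_n-\bE Z_n\|\ge\frac c\tau\sum_{k\in J}\alpha_k\beta_k .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one block.} Put $R=\lceil T/\tau\rceil$ and $q=(R+1)^m$, and let $e_0,\dots,e_R$ be the standard basis of $\mathbb R^{R+1}$. We index the coordinates of $(\mathbb R^{R+1})^{\otimes m}$ by $x\in\{0,\dots,R\}^m$. For $1\le i\le m$ and $1\le j\le R$, let $U_{ij}$ act as $e_je_0^\top$ on the $i$th factor and as the identity on the others. Set $U_{0j}=0$.

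Draw the following independently: $i_k\in\{0,\dots,m\}$ with $\bP(i_k=i)=1/(m\tau)$ for $i\ge1$, a uniform $j_k\in\{1,\dots,R\}$, and a uniform sign $\varepsilon_k$. Since $U_k=U_{i_kj_k}$ is a partial isometry,
\[
X_k=\frac12\begin{pmatrix}U_kU_k^\top&-\varepsilon_kU_k\\-\varepsilon_kU_k^\top&U_k^\top U_k\end{pmatrix}
\]
is an orthogonal projection. The upper right block of $\bE Z_n$ vanishes. Let $F$ be the upper right block of $Z_n$, averaged over the signs $\varepsilon_k$ with $k\notin J$.

Write $\bE'$ and $\bP'$ for conditioning on $i_1,\dots,i_n$. Put $J_i=\{k\in J:i_k=i\}$ and
\[
s_i=\Big(\sum_{k\in J_i}\alpha_k^2\Big)^{1/2},\qquad S=\sum_{i=1}^ms_i,\qquad W=\sum_{k\in J,\ i_k\ne0}\alpha_k+\frac1R\sum_{k\le n,\ i_k\ne0}\alpha_k .
\]
Note that $\bE W\le2$. We test $F$ against $v=v_1\otimes\dots\otimes v_m$, where $v_i=e_0$ if $J_i$ is empty, and otherwise
\[
v_i=\frac{e_0+g_i}{\sqrt2},\qquad g_i=\frac1{s_i}\sum_{k\in J_i}\alpha_k\varepsilon_ke_{j_k}.
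\]

\emph{Step 2: the test vector detects the deviation.} We claim that
\begin{equation}\label{eq:test}
\bE'\langle v,Fv\rangle\ge\tfrac14e^{-2W}S .
\end{equation}
Fix the $j_l$ for now. The entries of $v$ and of each $I-\alpha_lX_l$ are polynomials in the signs with nonnegative coefficients. Every monomial in the signs has mean $0$ or $1$. Hence $\bE_\varepsilon\langle v,Fv\rangle$ can only decrease if we replace $F$ by its linear part $\sum_{k\in J}\frac{\alpha_k}2\varepsilon_kA_kU_kB_k$, where
\[
A_k=\prod_{l>k}\big(I-\tfrac{\alpha_l}2U_lU_l^\top\big),\qquad B_k=\prod_{l<k}\big(I-\tfrac{\alpha_l}2U_l^\top U_l\big).
\]
Both matrices are diagonal. For $k\in J$, the diagonal entries of $B_k$ are at least $e^{-W}$. The entry of $A_k$ at $x$ is at least $e^{-N(x)}$, where
\[
N(x)=\sum_{l:\,i_l\ne0}\alpha_l\one\{x_{i_l}=j_l\}.
\]
For $k\in J_i$ with $i\ge1$ we have $\bE_\varepsilon[\varepsilon_kv_i(j_k)v_i(0)]=\alpha_k/(2s_i)$. Different factors of $v$ use disjoint sets of signs, so
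\begin{equation}\label{eq:term}
\bE_\varepsilon\big[\varepsilon_k\langle v,A_kU_kB_kv\rangle\big]\ge\frac{\alpha_ke^{-W}}{2s_i}\sum_{x:\,x_i=j_k}e^{-N(x)}\prod_{h\ne i}\bE_\varepsilon v_h(x_h)^2 .
\end{equation}

The sum in \eqref{eq:term} is the mean of $e^{-N(x)}$ for the following random $x$. Form a set $\mathcal K$ consisting of $k$ and, independently for each $h\in\{1,\dots,m\}\setminus\{i\}$, at most one element of $J_h$, where $l\in J_h$ is chosen with probability $\alpha_l^2/(2s_h^2)$. Set $x_{i_l}=j_l$ for $l\in\mathcal K$, and set the other coordinates to zero.

Now average over the $j_l$. The law of $\mathcal K$ does not depend on them, and given $\mathcal K$, each $j_l$ with $l\notin\mathcal K$ is independent of $x$. The mean of $N(x)$ given $\mathcal K$ is therefore at most
\[
\sum_{l\in\mathcal K}\alpha_l+\frac1R\sum_{l:\,i_l\ne0}\alpha_l\le W .
\]
By Jensen's inequality, the sum in \eqref{eq:term} has $\bE'$-mean at least $e^{-W}$. Multiplying by $\alpha_k/2$ and summing over $k$ proves \eqref{eq:test}.

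\emph{Step 3: many blocks.} We have $\bE'\|v\|^2=1$. The inequalities of Khintchine and Minkowski give $\bE'\|g_i\|^8\le105$, so $\bE'\|v\|^8\le53^m$. The matrix $F$ has mean zero over the signs. Flipping $\varepsilon_k$ changes it by at most $\alpha_k\one\{i_k\ne0\}$ in operator norm, because all factors are contractions. The Efron--Stein inequality, summed over the entries, gives $\bE'\|F\|_{\mathrm F}^2\le q\sum_is_i^2\le qS^2$.

Suppose that $W\le10$ and $S>0$, and put $a=e^{-20}S/8$. By \eqref{eq:test} and H\"older's inequality,
\[
a\le\bE'\big[\|F\|\,\|v\|^2\one\{\|F\|>a\}\big]\le q^{1/2}S\cdot53^{m/4}\cdot\bP'(\|F\|>a)^{1/4}.
\]
Thus $\bP'(\|F\|>a)\ge c/M$ with $M=q^253^m$.

Our final $X_k$ is the direct sum of $M$ blocks that share $i_k$ and use independent copies of $(j_k,\varepsilon_k)$. Since $R+1\le3T/\tau$ and $106\cdot27<e^8$, its dimension is
\[
2qM\le\big(106(R+1)^3\big)^m\le(eT/\tau)^{8m}\le d .
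\]
We pad it with zeros. Under $\bP'$ the $M$ copies of $F$ are independent, so with probability at least $c$ one of them has norm greater than $a$. Jensen's inequality for the averaged signs now gives
\begin{equation}\label{eq:S}
\bE\|Z_n-\bE Z_n\|\ge c\,\bE\big[S\,\one\{W\le10\}\big].
\end{equation}

\emph{Step 4: the size of $S$.} Put $\Gamma_i=\sum_{l\in J_i}\beta_l^2$. By the Cauchy--Schwarz inequality,
\[
s_i\one\{W\le10\}\ge\frac1{\sqrt{10}}\sum_{k\in J}\alpha_k\beta_k\one\{i_k=i,\ \Gamma_i+W\le10\}.
\]
Given $i_k=i$, the mean of $\Gamma_i$ is at most $2$, and that of $W$ is at most $2+2\alpha_k\le3$. By Markov's inequality, each event on the right has probability at least $1/(2m\tau)$. Sum over $i=1,\dots,m$ and use \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\tau_0\le\tau\le T$, $p=p(\tau)$ and $J=\{k:t_k\le\tau\}$. We first show that some i.i.d.\ orthogonal projections satisfy
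\begin{equation}\label{eq:dual}
\big(\bE\|Z_n-\bE Z_n\|^2\big)^{1/2}\ge\frac c\tau\sum_{k\in J}\alpha_k\beta_k\quad\text{if }\beta\in[0,1]^J,\ \sum_k\beta_k^2\le p\tau .
\end{equation}
If $p<9$, this follows from Lemma~\ref{lem:rank} with $b=1$ and the Cauchy--Schwarz inequality. If $p\ge9$, put $m=\lfloor(p-1)/8\rfloor$. Then $8mL(\tau)\le\log d$ and $p\le17m$, so Lemma~\ref{lem:tensor} applies to $\beta/\sqrt{17}$.

It suffices to treat each term of $\Delta$ separately. If $t_k>\tau_0$, take $\tau=t_k$ and $\beta_l=\min\{1,\sqrt{\alpha_kp}\}$ for all $l\le k$. This choice is allowed because $k\alpha_k\le t_k$, and it gives the lower bound $c\min\{1,\alpha_kp(t_k)\}$. If $d\le T$, Lemma~\ref{lem:rank} with $\tau=T/d$ and $b=1$ gives $c\Delta_0$.

If $d>T$, take $\tau=1$. The choice $\beta_k=\one\{k\le m_0\}$ gives the first summand of $\Delta_0$. Write the second summand as $(m_0u)^2$, and assume $u>0$. If $\alpha_{m_0}\ge u$, it is at most the first. Otherwise it follows from \eqref{eq:dual} with $\beta_k=\one\{k>m_0\}\alpha_k/u$.
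\end{proof}

\heading{5. Concentration bound}

We now show that no admissible sequence does worse. The idea is to discount the column variance of the early steps by a logarithm and to pay for this in the row variance, which is much smaller. Put
\[
\nu=\frac{V(1)}{L(1)}+\max_{t_k>1}\frac{\alpha_k}{L(t_k)} .
\]

\begin{theorem}\label{thm:upper}
For $d$ and a schedule as in Section 4, every admissible sequence satisfies
\[
\bE\|Z_n-\bE Z_n\|^2\le C\min\{1,\Delta\}
\]
and
\[
\bP(\|Z_n-\bE Z_n\|\ge t)\le4d\exp(-ct^2/\nu)\quad\text{for all }t\ge0 .
\]
\end{theorem}

We use the monotonicity of $\tr\exp$ in the semidefinite order and two published facts about a fixed symmetric matrix $K$.
\begin{itemize}
\item \emph{Stahl's theorem} \cite{Stahl}. If $B\succeq0$, then $s\mapsto\tr e^{K-sB}$ is the Laplace transform of a positive measure on $[\lambda_{\min}(B),\lambda_{\max}(B)]$.
\item \emph{Lieb's theorem}, in the form of \cite[Corollary 3.3]{Tropp}. If $Y$ is a bounded random symmetric matrix, then $\bE\tr e^{K+Y}\le\tr\exp(K+\log\bE e^Y)$.
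\end{itemize}

\begin{lemma}\label{lem:step}
Let $A,B$ be random $d\times d$ contractions, possibly dependent, and put
\[
H=\begin{pmatrix}0&AB\\0&0\end{pmatrix},\qquad P=\begin{pmatrix}AA^\top&0\\0&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&0\\0&B^\top B\end{pmatrix},
\]
and $G=H+H^\top$. For every fixed symmetric $K$, every $h>0$ and every $\ell\ge1$,
\[
\bE\tr\exp\Big(K+h(G-\bE G)-129h^2\big(e^{2\ell}\,\bE P+Q/\ell\big)\Big)\le\tr e^K .
\]
\end{lemma}

\begin{proof}
\emph{Case 1: $h^2e^\ell\le1/64$.} Work in an eigenbasis of $\rho=e^K$, with eigenvalues $\rho_i$, and define a Euclidean norm on matrices by
\[
|Y|^2=\sum_{i,j}\Lambda(\rho_i,\rho_j)Y_{ij}^2,\qquad\Lambda(x,y)=\int_0^1x^sy^{1-s}\,ds .
\]
For symmetric $Y$, Duhamel's formula shows that $|Y|^2$ is the second derivative of $\tr e^{K+sY}$ at $s=0$. If also $\|Y\|\le1$, Stahl's theorem for $I-Y$ writes this function as $\int_{[-1,1]}e^{sx}\,d\mu(x)$ with $\mu\ge0$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
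\begin{equation}\label{eq:taylor}
\tr e^{K+Y}\le\tr\rho+\tr\rho Y+|Y|^2 .
\end{equation}

We have $\Lambda(x,y)\le e^\ell x+y/\ell$. Indeed, if $y\le e^\ell x$ then $\Lambda\le\max\{x,y\}\le e^\ell x$, and otherwise $\Lambda=(y-x)/\log(y/x)\le y/\ell$. As $HH^\top\preceq P$ and $H^\top H\preceq Q$, it follows that
\[
\bE|G-\bE G|^2\le\bE|G|^2\le4\bE|H|^2\le4\bE\tr\rho\,(e^\ell P+Q/\ell).
\]
Put $E=16h^2(e^\ell\bE P+Q/\ell)$ and $Y=h(G-\bE G)-E$. Then $0\preceq E\preceq I/4$ and $\|Y\|\le1$. The bound $\Lambda(x,y)\le(x+y)/2$ gives $|E|^2\le\tr\rho E^2\le\frac14\tr\rho E$. Hence
\[
\bE|Y|^2\le2h^2\bE|G-\bE G|^2+2\bE|E|^2\le\bE\tr\rho E=-\bE\tr\rho Y .
\]
By \eqref{eq:taylor}, $\bE\tr e^{K+Y}\le\tr e^K$. The claim follows by monotonicity.

\emph{Case 2: $h^2e^\ell>1/64$.} The Cauchy--Schwarz inequality gives $\pm hG\preceq sP+(h^2/s)Q$ for every $s>0$. Put $b=h^2/\ell$. Use $s=\ell$ for $hG$, and use $s=h^2/(1-e^{-b})\le h^2+\ell$ for $-h\bE G$. This yields
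\[
h(G-\bE G)-2bQ\preceq(\ell P-bQ)+(h^2+\ell)\bE P+(1-e^{-b})\bE Q .
\]
The matrices $P$ and $Q$ lie between $0$ and $I$ and occupy different blocks. Convexity of the scalar exponential and $\log x\le x-1$ therefore give
\[
\log\bE e^{\ell P-bQ}\preceq(e^\ell-1)\bE P-(1-e^{-b})\bE Q .
\]
By Lieb's theorem,
\[
\bE\tr\exp\big(K+h(G-\bE G)-2bQ-(h^2+\ell+e^\ell)\bE P\big)\le\tr e^K .
\]
Finally, $h^2+\ell+e^\ell\le h^2+2e^\ell\le129h^2e^{2\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $Z_0=I$ and $\Phi_k=\prod_{l>k}(I-\alpha_l\Sigma)$. Then
\[
\bE Z_n-Z_n=\sum_{k=1}^nD_k,\qquad D_k=\alpha_k\Phi_k(X_k-\Sigma)Z_{k-1},
\]
and the $D_k$ are martingale differences with $\|D_k\|\le\alpha_k$. We have
\[
\alpha_kZ_{k-1}^\top X_kZ_{k-1}\preceq Z_{k-1}^\top Z_{k-1}-Z_k^\top Z_k,\qquad\alpha_k\Phi_k\Sigma\Phi_k\preceq\Phi_k^2-\Phi_{k-1}^2 .
\]
Summing over $k$ gives
\begin{equation}\label{eq:tele}
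\sum_k\alpha_kZ_{k-1}^\top X_kZ_{k-1}\preceq I,\qquad\sum_k\alpha_k\Phi_k\Sigma\Phi_k\preceq I .
\end{equation}
On each eigenvector of $\Sigma$, the eigenvalue of $\Phi_k\Sigma\Phi_k$ is nondecreasing in $k$. For every nonincreasing sequence $\psi_k\ge0$, Chebyshev's sum inequality with weights $\alpha_k$ therefore gives
\begin{equation}\label{eq:cheb}
\sum_k\psi_k\alpha_k\Phi_k\Sigma\Phi_k\preceq\Big(\frac1T\sum_k\psi_k\alpha_k\Big)I .
\end{equation}
Since $\bE(X_k-\Sigma)^2\preceq\Sigma$, the choice $\psi_k=\alpha_k\one\{k\le k_0\}$ shows that, for every $k_0$,
\begin{equation}\label{eq:head}
\bE\Big\|\sum_{k\le k_0}D_k\Big\|_{\mathrm F}^2\le\sum_{k\le k_0}\alpha_k^2\tr\Phi_k\Sigma\Phi_k\le\frac dT\sum_{k\le k_0}\alpha_k^2 .
\end{equation}

Next fix a nonempty index set $\mathcal I$ and put $M_{\mathcal I}=\sum_{k\in\mathcal I}D_k$. Suppose that numbers $\ell_k\ge1$ and $w>0$ satisfy, almost surely,
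\begin{equation}\label{eq:w}
\sum_{k\in\mathcal I}\alpha_k^2e^{2\ell_k}\Phi_k\Sigma\Phi_k\preceq wI,\qquad\sum_{k\in\mathcal I}\frac{\alpha_k^2}{\ell_k}Z_{k-1}^\top X_kZ_{k-1}\preceq wI .
\end{equation}
For $\theta>0$, apply Lemma~\ref{lem:step} to each $k\in\mathcal I$ in turn, conditionally on $X_1,\dots,X_{k-1}$. Take $A=\Phi_kX_k^{1/2}$, $B=X_k^{1/2}Z_{k-1}$, $h=\theta\alpha_k$ and $\ell=\ell_k$, and let $K$ be the exponent accumulated so far, starting from $0$. The final exponent has an eigenvalue at least $\theta\|M_{\mathcal I}\|-129\theta^2w$. Hence $\bE e^{\theta\|M_{\mathcal I}\|}\le2d\,e^{129\theta^2w}$. Optimizing in $\theta$ and integrating the tail, we obtain
\begin{equation}\label{eq:tail}
\bP(\|M_{\mathcal I}\|\ge t)\le2d\,e^{-t^2/(516w)},\qquad\bE\|M_{\mathcal I}\|^2\le Cw\log(ed).
\end{equation}
We verify \eqref{eq:w} in two ways.

(a) \emph{For any $\mathcal I$, one may take $w=C\eta$, where $\eta=\max_{k\in\mathcal I}\alpha_k/L(t_k)$.} Choose $\ell_k=1+\frac14\log(T/t_k)\ge L(t_k)/4$. By \eqref{eq:tele}, the second sum in \eqref{eq:w} is at most $4\eta I$. For the first sum, $\alpha_ke^{2\ell_k}\le e^2\eta\,\psi(t_k)$ with $\psi(s)=L(s)\sqrt{T/s}$. The function $\psi$ is decreasing, so $\sum_k\alpha_k\psi(t_k)\le\int_0^T\psi=6T$. By \eqref{eq:cheb}, the first sum is at most $6e^2\eta I$.

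(b) \emph{If $t_k\le1$ on $\mathcal I$, one may take $w=C\sum_{k\in\mathcal I}\alpha_k^2/L(1)$.} Choose $\ell_k=1+\frac14\log T$. The second condition is immediate. For the first, note that $\|\Phi_k\Sigma\Phi_k\|\le\max_{0\le\lambda\le1}\lambda e^{-\lambda(T-1)}\le1/T$, that $e^{2\ell_k}=e^2\sqrt T$, and that $L(1)\le2\sqrt T$.

The tail bound of the theorem follows from \eqref{eq:tail}, with (b) on $\{t_k\le1\}$ and (a) on $\{t_k>1\}$. For the mean square, use (a) on $\{t_k>\tau_0\}$, which contributes $C\max_{t_k>\tau_0}\alpha_kp(t_k)$. The remaining indices contribute at most $C\Delta_0$. If $d\le T$, this is \eqref{eq:head}. If $d>T$, use $\|D_k\|\le\alpha_k$ for $k\le m_0$ and (b) for $k>m_0$, noting that $p(1)\le2m_0$. Finally, $\|Z_n-\bE Z_n\|\le2$ always.
\end{proof}

\heading{6. Consequences}

Let $\mathcal E_d$ be the supremum of $\bE\|Z_n-\bE Z_n\|^2$ over admissible sequences. The two theorems give $\mathcal E_d\asymp\min\{1,\Delta\}$, which proves \eqref{eq:main}. For constant steps this reads $\mathcal E_d\asymp\min\{1,\alpha\log d\}$.

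\begin{corollary}
Let $\alpha_k=\alpha k^{-\gamma}$ with $0<\alpha\le\frac12$, and let $2\le d\le T$. With constants depending only on $\alpha$ and $\gamma$,
\[
\mathcal E_d\asymp\begin{cases}\bar\alpha\,d^{\gamma/(1-\gamma)}&\text{if }0<\gamma<\frac12,\\ \bar\alpha\,d\,\log(eT/d)/\log(eT)&\text{if }\gamma=\frac12,\\ \bar\alpha\,d&\text{if }\frac12<\gamma\le1.\end{cases}
\]
These orders are attained by i.i.d.\ matrices of rank at most one. In contrast, if $0<\gamma<\frac12$ and $n\ge n_0(\alpha,\gamma,d)$, every admissible sequence of diagonal matrices satisfies $\bE\|Z_n-\bE Z_n\|^2\le C\bar\alpha\log d$.
\end{corollary}

\begin{proof}
Put $\zeta=\gamma/(1-\gamma)$ for $\gamma<\frac12$, and $\zeta=1$ otherwise. For $1\le\tau\le T$, summation gives $V(\tau)/\tau\asymp\tau^{-\zeta}$, with an extra factor $\log(e\tau)$ when $\gamma=\frac12$. Taking $\tau=T$ and $\tau=T/d$ shows that $\Delta_0$ has the stated order and is $O(1)$. Lemma~\ref{lem:rank} attains it. If $t_k=xT/d$ with $x>1$, then $p(t_k)\le1+\log x$ and $\alpha_k=O(t_k^{-\zeta})$. The other term of $\Delta$ is thus $O((d/T)^\zeta)=O(\Delta_0)$.

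For diagonal matrices, put $k_0=\lceil n^{3/4}\rceil$. By \eqref{eq:head}, the first $k_0$ differences contribute $o(\bar\alpha)$ as $n\to\infty$, uniformly in the law. Each diagonal entry of $\sum_{k>k_0}D_k$ is a martingale with increments at most $\alpha_{k_0}$. By \eqref{eq:cheb}, its predictable variance is at most $\bar\alpha$. Freedman's inequality \cite{Freedman} bounds its tail by $2\exp(-t^2/(2\bar\alpha+2\alpha_{k_0}t))$. After a union bound, these differences contribute at most $C(\bar\alpha\log d+\alpha_{k_0}^2\log^2d)$. Since $\bar\alpha\asymp n^{-\gamma}$, we have $\alpha_{k_0}^2=o(\bar\alpha)$.
\end{proof}

Since $4d\le2d^2$, Theorem~\ref{thm:upper} allows $C\nu$ in place of $\alpha\sigma^2$ in \eqref{eq:baghal}. No function of the schedule alone does better.

\begin{corollary}
Fix a schedule as in Section 4. Suppose that $\bP(\|Z_n-\bE Z_n\|\ge t)\le2d^2e^{-t^2/\nu'}$ for all $d\ge2$, all $t\ge0$ and all admissible i.i.d.\ sequences of rank at most one, where $\nu'>0$. Then
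\[
\nu'\ge c\nu\ge c\,\alpha_1^2/\log(eT).
\]
\end{corollary}

\begin{proof}
Integration gives $\bE\|Z_n-\bE Z_n\|^2\le\nu'(1+\log(2d^2))$. Lemma~\ref{lem:rank} with $b=1$ and $d=\lceil T/\tau\rceil+1$ then gives $V(\tau)/\tau\le C\nu'L(\tau)$ for $1\le\tau\le T$. Take $\tau=1$ and $\tau=t_k>1$, and use $V(t_k)\ge\alpha_kt_k$.
\end{proof}

Finally we return to the parameter in \eqref{eq:baghal}, and put $\sigma_0^2=\sum_ic_i^2\lambda_i$. Baghal's increment estimate, applied to whole rows, gives
\[
\|D_k\|_{\mathrm F}^2\le a_k^2:=\alpha_k^2\sum_ic_i^2\lambda_i^2\|\Phi_ku_i\|^2 ,
\]
and $\sum_ka_k^2\le\bar\alpha\sigma_0^2$ by \eqref{eq:cheb}. A Hilbert space martingale with increments bounded by $a_k$ has tails at most $2\exp(-t^2/(2\sum_ka_k^2))$ \cite[Theorem 3.5]{Pinelis}. Therefore
\begin{equation}\label{eq:pinelis}
\bP(\|Z_n-\bE Z_n\|_{\mathrm F}\ge t)\le2\exp\Big(\frac{-t^2}{2\bar\alpha\sigma_0^2}\Big).
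\end{equation}
Since $2\sigma_0^2\le\sigma^2$, this extends \eqref{eq:baghal} to nonincreasing steps. One might hope that in operator norm the sum $\sigma_0^2$ could be replaced by its largest term times a power of $\log d$. It cannot.

\begin{corollary}
For a schedule as in Section 4, suppose that $\sum_k\alpha_k^2\le\kappa\alpha_1^2$ and $2\le d\le T$. There is an admissible i.i.d.\ sequence of rank-one matrices, with $\Sigma$ diagonal and $c_i^2\lambda_i\le1$ for all $i$ in the coordinate basis, such that
\[
\bP\big(\|Z_n-\bE Z_n\|^2\ge c\,\bar\alpha d/\kappa\big)\ge c/\kappa^2 .
\]
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:rank} with $\tau=1$ and $b^2=d/T$. The diagonal of $X_k$ equals that of $\Sigma$, so $\|(X_k-\Sigma)e_i\|^2\le\|X_ke_i\|^2\le e_i^\top X_ke_i=\lambda_i$. Hence $c_i^2\lambda_i\le1$, and \eqref{eq:pinelis} gives $\bE\|Z_n-\bE Z_n\|^4\le C(\bar\alpha d)^2$. The lemma gives $\bE\|Z_n-\bE Z_n\|^2\ge c\,\alpha_1^2d/T\ge c\,\bar\alpha d/\kappa$. The Paley--Zygmund inequality completes the proof.
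\end{proof}

\end{document}
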